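# Individual Sequence Prediction using Context Trees of Unlimited Depth in Small Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— A compact context tree is a list of $k$ rules, each of which predicts a symbol when the past ends with a given string. The longest matching string prevails, and the strings may be almost as long as the sequence itself. We give a randomized online predictor that makes at most $L^\star+O(\sqrt{kL^\star}\log T+k\log^2T)$ expected mistakes on every binary sequence of length $T$, where $L^\star$ is the number of mistakes of the best tree with $k$ rules. Its memory and its time per symbol are polynomial in $k$ and $\log T$. None of these bounds involves the depth of the tree, and the worst-case regret is within a logarithmic factor of what unlimited memory allows. A second predictor comes within a factor $1+\delta$ of $L^\star$, up to an additive term, using $O(k\log^4T/\delta)$ bits. Both results rest on a structure theorem: on any sequence, a tree with $k$ rules can be replaced, without adding a mistake, by a tree with $2k$ rules whose contexts are highly compressible.**

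***Index Terms*— context trees, online learning, bounded memory, Lempel-Ziv parsing, regret bounds**

## I. Introduction

An individual sequence predictor guesses each symbol of an arbitrary sequence from the symbols that precede it. It is judged against the best member of a reference class, chosen in hindsight [1]–[3]. Context trees are a standard reference class, because they let the relevant length of the past vary with its content [4]–[6]. This paper asks how much a predictor must remember in order to compete with context trees that may look arbitrarily far back.

The classical methods that place no limit on the context length use memory that grows almost linearly, or faster, with the length of the sequence. This is true of incremental parsing [3], unbounded-depth context tree weighting [7], PPM* [8], and the sequence memoizer [9]. Dekel, Shalev-Shwartz and Singer [10] singled out this conflict between depth and memory. Their Shallow Perceptron enlarges its tree only when it errs, and keeps the depth logarithmic in the number of mistakes. Variants appear in [11], [12].

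Two parts of the conflict remain. First, the guarantee of [10] deteriorates with the depth $d$ of the competitor. It is exponential in $d$ for a fixed decay parameter, and at least linear in $d$ however that parameter is tuned. Second, on a noisy sequence the mistakes never stop, so the memory bound keeps growing polynomially with time. The first limitation looks unavoidable, since a context of length $d$ takes $d$ bits to write down. We show that both can be removed at once.

We now define the problem. Let $\Sigma=\{-1,+1\}$, let $\epsilon$ be the empty string, and write $\mathbf x_i^j$ for $x_i,\ldots,x_j$. A *compact context tree* is a function $\tau:V\to\Sigma$, where $V\subset\Sigma^\star$ is finite and contains $\epsilon$. The members of $V$ are its *contexts*, and $|V|$ is its *size*. On round $t$ the tree predicts $\tau(s)$, where $s$ is the longest context that is a suffix of the *history* $\mathbf x_1^{t-1}$.

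Ordinary context trees are the special case in which $V$ is suffix-closed. Dropping this requirement separates size from depth. For example, the sequence that repeats the block $(+1)(-1)^d$ is predicted from its second symbol onward by the two contexts $\epsilon$ and $(-1)^d$, while every tree of depth less than $d$ errs in each period.

The predictor is given $T\ge4$ and $k\le T$. The sequence $\mathbf x=\mathbf x_1^T$ is arbitrary, and is fixed independently of the predictor's coins. We denote the predictor's number of mistakes by $M$, and the least number of mistakes of a compact tree of size at most $k$ by $L^\star$. The *regret* is $\mathbb E[M]-L^\star$. Randomization is necessary for sublinear regret [2]. The *memory* is the number of bits carried from one round to the next, and past symbols cannot be reread. Temporary storage within a round is bounded by the running time. Throughout, $g=\lceil\log_2T\rceil$, and $\tilde O$ hides powers of $g$.

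Three other lines of work are related. Low-memory algorithms for prediction with $n$ experts attain regret $\tilde O(\sqrt{nT/B})$ with $B$ bits, which is tight for general experts [13]–[15]. Here $n$ is at least exponential in $k$. Streaming pattern matching detects a long string in small space [16], but the string must be supplied in advance. Finally, Kosoy [17] gives predictors whose mistakes and memory are bounded in terms of the Lempel-Ziv size of the whole sequence. On a noisy sequence that size is almost linear in $T$.

### Main Results

Our main result, Thm. 12, is a predictor that satisfies

$$\mathbb E[M]\;\le\;L^\star+O\!\left(\sqrt{kL^\star}\,\log T+k\log^2T\right)\tag{1}$$

on every sequence, with memory and time per round bounded by a fixed polynomial in $k$ and $\log T$. Even with unlimited memory, the minimax regret against Markov predictors of order $r$ is of order $\sqrt{2^rT}$ for large $T$ [18]. The worst case of Eq. (1) is therefore optimal up to a factor $O(\log T)$. To our knowledge, no earlier predictor attains regret $\tilde O(\sqrt T)$ against trees of unrestricted depth in polylogarithmic memory, even for a constant number of contexts.

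In Sec. II we prove the structure theorem. If a complicated context occurs often, then the tree must repeatedly err inside its occurrences. Repairing a few of those errors gains as much as all the complicated contexts were worth.

In Sec. III we deduce that a deterministic summary of $O(k\log^3T)$ bits retains everything needed to match $L^\star$. We also encode this summary so that a deep tree becomes an ordinary decision tree of depth $\tilde O(k)$.

In Sec. IV we give a predictor that, for any $\delta\in(0,1]$, satisfies

$$\mathbb E[M]\;\le\;(1+\delta)L^\star+O\!\left(k\log^2T/\delta\right)\tag{2}$$

with $O(k\log^4T/\delta)$ bits. We also show that $\Omega(k)$ bits are necessary.

Square-root regret requires a vanishing $\delta$. In Sec. V we therefore construct a learner whose memory does not grow with its accuracy. In Sec. VI we combine these tools to prove Eq. (1).

## II. Deep Contexts and Simple Contexts

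A *factor* of a string is a contiguous substring. A string $W$ is *right-special* in $w$ if both $W(+1)$ and $W(-1)$ are factors of $w$. Let $\kappa(w)$ be the maximum, over $\ell$, of the number of right-special strings of length $\ell$ in $w$. We call $w$ *simple* if

$$\kappa(w)\le k(g+1).$$

Every factor of a simple string is simple. Simple strings may be arbitrarily long.

**Theorem 1** *For every $\mathbf x\in\Sigma^T$ and every compact context tree $\tau$ of size at most $k$, there is a compact context tree of size at most $2k$ that has only simple contexts and makes no more mistakes on $\mathbf x$ than $\tau$.*

*Proof:* For a nonempty string $w$, let $n(w)$ count its occurrences in $\mathbf x$, overlaps included. Let $\tau_0$ be obtained from $\tau$ by deleting all contexts that are not simple, and assume that there is at least one. Let $P$ be a deleted context that maximizes $n(P)$. The two trees disagree on at most $(k-1)n(P)$ rounds, so we may assume $n(P)\ge1$. We will add $k$ simple contexts to $\tau_0$ that save at least $(k-1)n(P)$ mistakes.

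Let $Z$ be the shortest prefix of $P$ that is not simple. For some $\ell\ge1$, it has at least $k(g+1)+1$ right-special strings of length $\ell$. At most $k$ of them are suffixes of contexts of $\tau_0$. Choose $kg+1$ of the others, and call them $W_0,\ldots,W_{kg}$.

If a history ends with $W_j$, then every context of $\tau_0$ that matches it is shorter than $\ell$. The prediction of $\tau_0$ is therefore determined by $W_j$. Denote it by $-\sigma_j$. Since $W_j$ is right-special, $Z$ has a prefix $u_j\sigma_j$ such that $u_j$ ends with $W_j$. Each $u_j$ is a proper prefix of $Z$, and is thus simple. Their lengths are distinct, so we may index them by increasing length. With $n_j=n(u_j)$ we have

$$T\ge n_0\ge n_1\ge\cdots\ge n_{kg}\ge n(P)\ge1 .$$

Some $i\in\{0,k,\ldots,(g-1)k\}$ satisfies $n_{i+k}\ge n_i/2$, since otherwise $n_{kg}<2^{-g}T\le1$.

Add the contexts $u_i,\ldots,u_{i+k-1}$ to $\tau_0$, giving $u_j$ the label $\sigma_j$. A history ends with at most one of them, because the $W_j$ are distinct and of equal length. When it ends with $u_j$, that context is the longest match, and the prediction changes from $-\sigma_j$ to $\sigma_j$.

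The string $u_j\sigma_j$ is a prefix of $u_{j+1}$. Hence $n(u_j\sigma_j)\ge n_{j+1}$ and $n(u_j(-\sigma_j))\le n_j-n_{j+1}$. The number of mistakes saved is at least

$$\sum_{j=i}^{i+k-1}\big(n_{j+1}-(n_j-n_{j+1})\big)\;\ge\;k\,n_{i+k}-(n_i-n_{i+k})\;\ge\;(k-1)\,n_{i+k}\;\ge\;(k-1)\,n(P).\qquad∎$$

From now on, $\tau^\star$ denotes a tree with at most $2k$ contexts, all simple, that makes at most $L^\star$ mistakes. Contexts that never match can be discarded, so we take all of them to be shorter than $T$. The tree $\tau^\star$ depends on the entire sequence and is used only in the analysis.

## III. A Shallow Encoding of the Past

In this section we show how to keep all simple suffixes of the history in small memory. We then express them in coordinates in which they are short.

We use the Lempel-Ziv parsing [19]. Let $w$ be a string of length at most $T$, and suppose that the phrases found so far cover $w_1^s$, starting from $s=0$. For $i\ge s$ define

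$$\nu(i)=\left|\left\{a\in\{1,\ldots,s\}\;:\;w_a^{a+i-s-1}=w_{s+1}^i\right\}\right| .$$

Thus $\nu(s)=s$, and $\nu$ is non-increasing. The next *complete phrase* ends at the first $i>s$ with $\nu(i)=0$. If there is no such $i$, the remainder of $w$ is an incomplete phrase.

Within each phrase we mark certain positions as *breaks*. Start with $i'=s$. The next break is the first $i>i'$ with $\nu(i)\le\nu(i')/2$, and we then set $i'=i$. Since $s<2^g$, a phrase contains at most $g$ breaks. Whether $i$ is a break, or the end of a complete phrase, depends only on $w_1^i$. Breaks play the role of the mistakes of Kosoy's plurality predictor [17], which we apply to the past read backwards.

The next lemma is an instance of the known relation between Lempel-Ziv size and the number of distinct factors [20]. Its proof is in the appendix.

**Lemma 2** *The reversal of a simple string of length at most $T$ has at most $z=(g+1)(3k(g+1)+4)$ complete phrases.*

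We define the *window* $w^{(t)}$ as follows. Set $w^{(1)}=\epsilon$. To obtain $w^{(t+1)}$, parse the string $x_tw^{(t)}$ afresh, and delete everything after its $(z+1)$'th complete phrase, if it has one. The window is always a prefix of the reversed history. A string is *visible* on round $t$ if its reversal is a prefix of $w^{(t)}$.

Every simple suffix $P$ of the history is visible. This is trivial for $P=\epsilon$. Otherwise, $P$ without its last symbol was visible on the preceding round, by induction. The reversal of $P$ is thus a prefix of $x_{t-1}w^{(t-1)}$, and by Lemma 2 it ends before the deleted part.

We store each phrase as a source position, a length and a final symbol. The window then occupies $O(kg^3)$ bits. The appendix shows how to update it and find its breaks in time polynomial in $k$ and $g$.

The *records* of a string $w$ are the pairs $(i,w_i)$ for its breaks $i$, in order, followed by copies of the padding pair $(|w|+1,\#)$. The *code* $c_t$ consists of the first $(z+1)g+1$ records of $w^{(t)}$, which include all of its breaks. Each record is written as a position in $g+1$ bits followed by a symbol in two bits. Thus $c_t\in\{0,1\}^D$, where

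$$D=((z+1)g+1)(g+3)=O(kg^4).$$

**Lemma 3** *Let $v$ have $r$ breaks. Then $v$ is a prefix of $w$ if and only if the first $r$ records of $w$ are those of $v$ and the position in record $r+1$ of $w$ exceeds $|v|$.*

*Proof:* The condition is necessary because breaks are determined by prefixes. Suppose that it holds. No record of $w$ has a position above $|w|+1$, so $|w|\ge|v|$. Up to position $|v|$, the two strings have the same breaks, and they agree at those breaks.

Assume that they first differ at some $i\le|v|$. Then $i$ is a break of neither string. After $i-1$ symbols, the two parsings have the same $s$, $i'$ and $\nu(i-1)$. An index $a$ counted by $\nu(i-1)$ is counted by $\nu(i)$ only if symbol $i$ equals symbol $a+i-s-1$. The latter lies in the common prefix, so this happens for just one of the strings. One of them therefore has $\nu(i)\le\nu(i-1)/2\le\nu(i')/2$. This makes $i$ a break, a contradiction. ∎

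For a set $F$ of binary strings and a binary string $c$, define

$$\lambda_F(c)=(-1)^{|\{q\in F\;:\;q\text{ is a prefix of }c\}|}.$$

**Theorem 4** *Let $K=2k(g+1)$. For every $\mathbf x$ there is a set $F$ of at most $K$ strings, each of length at most $D$, such that $\lambda_F(c_t)\ne x_t$ on at most $L^\star$ rounds.*

*Proof:* The parent of a nonempty context of $\tau^\star$ is its longest proper suffix that is also a context. Call a context *reversing* if its label differs from that of its parent. The prediction of $\tau^\star$ is $\tau^\star(\epsilon)$, multiplied by $-1$ for each reversing context that matches the history.

A context $P$ matches if and only if it is visible. By Lemma 3, this holds if and only if $c_t$ begins with a certain fixed string followed by a $(g+1)$-bit integer larger than $|P|$. Classify these integers by the first bit at which they differ from $|P|$. This gives a set $F_P$ of at most $g+1$ strings, such that $c_t$ has exactly one prefix in $F_P$ when $P$ matches and none otherwise.

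Let $F$ be the symmetric difference of the sets $F_P$ over all reversing contexts, with the empty string added if $\tau^\star(\epsilon)=-1$. Then $|F|\le(2k-1)(g+1)+1\le K$, and $\lambda_F(c_t)$ is the prediction of $\tau^\star$. ∎

Call a binary string *mixed* if it is a proper prefix of a member of $F$. There are at most $KD$ mixed strings. If $v$ is not mixed, then $\lambda_F(c)=\lambda_F(v)$ for every extension $c$ of $v$. Hence $\lambda_F$ is computed by a decision tree that reads the code from left to right and has at most

$$S=KD+1=\tilde O(k^2)$$

leaves. Note that the map from histories to codes is deterministic and does not depend on the competitor.

## IV. Learning Deep Trees in Memory Nearly Linear in Their Size

Our first predictor works directly with the window. It uses exponential weights over the labelings of a growing tree. As in online prediction on graphs [21], a labeling is charged for its *cut*, the number of edges whose endpoints have different labels.

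Consider a rooted tree that grows by the addition of leaves and never has more than $N\ge2$ nodes. Define a prior on labelings $\lambda$ with values in $\Sigma$ as follows. The root is uniform, and every other node independently disagrees with its parent with probability $1/N$. At step $t$ a node $v_t$ is presented, and then a gain function $\phi_t:\Sigma\to[-1,1]$ is revealed. For $\eta\in(0,1]$, let $\langle\cdot\rangle_t$ denote expectation under the prior reweighted by $\exp(\eta\sum_{i<t}\phi_i(\lambda(v_i)))$. The law of $\lambda(v_t)$ is computed by the sum-product recursion from the cumulative gains at the nodes. The following standard bound is proved in the appendix.

**Lemma 5** *For every run and every labeling $\mu$ of the final tree with cut at most $K'$,*

$$\sum_t\langle\phi_t(\lambda(v_t))\rangle_t\;\ge\;\sum_t\phi_t(\mu(v_t))-\frac{K'\ln N+2}{\eta}-\eta\sum_t\langle\phi_t(\lambda(v_t))^2\rangle_t .$$

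The predictor is given in Fig. 1. Its nodes are strings, and its edges record which string was extended to create which. It extends a match by all powers of two, so a context of any length is located after logarithmically many extensions. As in [10], the updates are conservative. Only update rounds count as steps of the weighting scheme.

> **input:** $k$, $T$, $\delta$
> **set:** $\eta=\delta/16$, $N=1+Tg$, $C=2kg\ln N+2$, $B=\lceil2C/\eta\rceil$
> **initialize:** a tree with the single node $\epsilon$ and no gains
> **for** $t=1,\ldots,T$ **do**
> 1. Let $v_t$ be the longest visible string in the tree, and let $f_t=2\langle\lambda(v_t)\rangle_t$.
> 2. Predict $+1$ with probability $(1+f_t)/2$, clipped to $[0,1]$. Receive $x_t$.
> 3. If $x_tf_t<1$ (an *update round*):
>    - Apply the gain $\phi_t(s)=x_ts$ at $v_t$.
>    - With probability $\eta$ (a *growth round*), attach below $v_t$ a path consisting of the visible strings of lengths $|v_t|+1,\ |v_t|+2,\ |v_t|+4,\ldots$
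> 4. If $B$ growth rounds have occurred since the last initialization, initialize the tree again. The window is kept.
>
> Fig. 1. The doubling predictor.

**Theorem 6** *For every $\delta\in(0,1]$, the doubling predictor satisfies $\mathbb E[M]\le(1+\delta)L^\star+O(kg^2/\delta)$. It can be implemented with $O(kg^4/\delta)$ bits of memory and time per round polynomial in $k$, $g$ and $1/\delta$.*

*Proof:* An *epoch* is the period between initializations. Say that a context $P$ of $\tau^\star$ is *missed* on round $t$ if it is a suffix of the history and $|P|>|v_t|$.

In that case $P$ is visible, so $v_t$ is the longest suffix of $P$ in the tree. Put $\Delta=|P|-|v_t|$. If $t$ is a growth round, the suffix of $P$ of length $|v_t|+2^{\lfloor\log_2\Delta\rfloor}$ enters the tree, and the gap $\Delta$ is more than halved. The gap starts below $2^g$. An epoch therefore contains at most $2kg$ pairs $(P,t)$ such that $P$ is missed on growth round $t$.

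Let $\mu(v)$ be the prediction of $\tau^\star$ when the history is $v$. Suppose that $\mu$ cuts an edge from $v$ to $v'$ created on round $t$. Then some context $P$ with $|v|<|P|\le|v'|$ is missed on that round. Each pair $(P,t)$ accounts for at most one edge, so the cut of $\mu$ is at most $2kg$. Moreover, if no context is missed on round $t$, then $\mu(v_t)$ is the prediction of $\tau^\star$ on that round.

Fix an epoch. Let $U$ be its number of update rounds, let $A$ count those with $\mu(v_t)\ne x_t$, and let $Y$ be the sum of $x_tf_t$ over all of its update rounds. Put $\theta=C/\eta+\eta U$. Lemma 5, applied to $\mu$ and to $-\mu$, gives

$$Y\ge2|U-2A|-2\theta .$$

The probability of a mistake is at most $(1-x_tf_t)/2$ on an update round, and is zero on other rounds. Also $Y\le U$. Consequently,

$$\text{sum of mistake probabilities}\;\le\;\frac{U-Y}{2}\;\le\;A+\theta,\qquad U\le4(A+\theta).$$

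Let $\Gamma$ be the sum of $A+\theta$ over all epochs, and let $\bar U$ be the total number of update rounds. We have shown that $\mathbb E[M]\le\mathbb E[\Gamma]$ and $\bar U\le4\Gamma$.

Let $E$ be the number of epochs, and let $X$ be the number of update rounds on which some context is missed. The sum of $A$ over the epochs is at most $L^\star+X$. Each update round becomes a growth round by a fresh coin of bias $\eta$, so

$$\eta\,\mathbb E[X]\le2kg\,\mathbb E[E]\le C\,\mathbb E[E],\qquad\mathbb E[E]\le1+\eta\,\mathbb E[\bar U]/B .$$

It follows that

$$\mathbb E[\Gamma]\le L^\star+\frac{2C}{\eta}\mathbb E[E]+\eta\,\mathbb E[\bar U]\le L^\star+\frac{2C}{\eta}+2\eta\,\mathbb E[\bar U]\le L^\star+\frac{2C}{\eta}+\frac\delta2\,\mathbb E[\Gamma].$$

Rearranging gives $\mathbb E[M]\le(1+\delta)L^\star+64C/\delta$, and $C=O(kg^2)$.

The tree has at most $1+Bg=O(kg^3/\delta)$ nodes. A node stores its parent, one gain counter, the length of its string, and a Karp-Rabin fingerprint [22]. For the fingerprint we read the string as a polynomial with coefficients in $\{0,1\}$ and evaluate it at one random point of the field with $2^{5g}$ elements. There are at most $T^3$ pairs of distinct factors of $\mathbf x$ of equal length, and each collides with probability at most $T^{-4}$. Using fingerprints in place of strings thus adds at most one expected mistake. Each node takes $O(g)$ bits. Visibility is tested by fingerprinting a prefix of the window, as described in the appendix. ∎

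For constant $\delta$ and large $T$, this memory is optimal up to logarithmic factors.

**Lemma 7** *Let $r=k-1\ge1$. For every predictor with at most $2^{r/2}$ memory states, there is a sequence with $L^\star\le r$ and $\mathbb E[M]\ge(T-r)/10$.*

*Proof:* Let $\mathbf x$ repeat a uniformly random block $y\in\Sigma^r$. Take as contexts $\epsilon$ and the cyclic shifts of $y$, labeling each shift by its first symbol. This tree is correct after round $r$.

At the start of any complete block, the entropy of $y$ given the memory is at least $r/2$. Let $e_i$ be the probability of a mistake at position $i$ of the block, and let $h$ be the binary entropy. The chain rule and Fano's inequality give $\sum_ih(e_i)\ge r/2$. Since $h$ is concave and $h(1/10)<1/2$, the average of the $e_i$ exceeds $1/10$. Sum over the complete blocks and fix the worst $y$. ∎

## V. Correcting Mistakes with Rented Memory

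To reach square-root regret, the doubling predictor needs about $\sqrt{kL^\star}$ nodes. We now construct a learner on codes whose memory does not depend on the desired accuracy.

In this section the input is any fixed sequence of $T'\le T$ pairs $(c_t,x_t)\in\{0,1\}^D\times\Sigma$. A decision tree reads $c_t$ from left to right and outputs the label of the leaf it reaches.

The basic component is a *layer*, which receives predictions $b_t$ and tries to improve them. A *patch* is a pair $(q,s)$ with $q$ a binary string and $s\in\Sigma$. It is *active* on round $t$ if $q$ is a prefix of $c_t$ and $b_t=s$, in which case it recommends reversing $b_t$. The layer keeps a short list of patches, ordered from oldest to newest. Each entry earns income from its recommendations and pays a rent that doubles with its position, as shown in Fig. 2.

> **input:** admission probability $p$
> **set:** $H=g+3$, and $\rho_j=2^{j+2-H}$ for $j\ge1$
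> **initialize:** an empty list
> **for** $t=1,\ldots,T'$ **do**
> 1. Receive $c_t$ and $b_t$. Let $a_t$ be the number of active entries.
> 2. Predict $-b_t$ with probability $a_t/H$, and $b_t$ otherwise.
> 3. Receive $x_t$ and set $r_t=-b_tx_t$.
> 4. Add $r_t$ to the balance of every active entry. For each $j$, subtract $\rho_j$ from the balance of the $j$'th entry.
> 5. Delete all entries with a negative balance.
> 6. If $r_t=1$, then with probability $p$ append $(q,b_t)$ with balance $1$, where $q$ is the prefix of $c_t$ whose length is uniform in $\{0,\ldots,D\}$.
>
> Fig. 2. One correction layer.

Since $\rho_H=4$, an entry appended in position $H$ is deleted on the next round. The list therefore never has more than $H$ entries.

The analysis asks what would have happened had a good patch been admitted on a given round. This counterfactual approach comes from the low-memory experts algorithms of Peng and Zhang [14] and Peng and Rubinstein [15]. The rent schedule makes it easy to apply, because an entry has no effect on older entries.

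**Lemma 8** *Fix the predictions $b_t$, and let them make $M_0$ mistakes. Let some decision tree with at most $S$ leaves make $L$ mistakes. Then the number $M_1$ of mistakes of the layer satisfies*

$$H\,(M_0-\mathbb E[M_1])\;\ge\;\frac{M_0-L}{S}-6pM_0-1-\frac{H(D+1)}{p}.$$

*Proof:* The left side equals $\mathbb E[\sum_tr_ta_t]$, the expected total income of all entries. Each entry starts with balance $1$ and ends with balance at least $-5$. The expected number of entries is $pM_0$. If $R$ denotes the total rent paid, then

$$H(M_0-\mathbb E[M_1])\ge\mathbb E[R]-6pM_0.\tag{3}$$

Fix a patch $(q,s)$. Let $\chi_t$ indicate that it is active, and let $G=\sum_tr_t\chi_t$. We claim that

$$\mathbb E[R]\ge G-1-H(D+1)/p.\tag{4}$$

Call round $t$ *favorable* if $r_t\chi_t=1$ and an entry $(q,s)$ appended on that round would never be deleted. The fate of an entry depends only on the fixed input and on older entries. Whether $t$ is favorable is therefore determined by the coins of earlier rounds. On a favorable round, $(q,s)$ is appended with probability $p/(D+1)$, and it then stays to the end. At most $H$ entries stay to the end, so the expected number of favorable rounds is at most $H(D+1)/p$.

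We next bound the number of favorable rounds from below in every run. Let $h_t$ be the length of the list at the start of round $t$, and define

$$W_t=\sum_{i\le t}\left(r_i\chi_i-\rho_{h_i+1}\right),\qquad W_0=0.$$

The rent collected on round $i$ is $\rho_{h_i+1}-\rho_1$, and $\rho_1\le1/T$. Hence $W_{T'}\ge G-R-1$.

For each integer $y$ with $0\le y<W_{T'}$, let $t$ be the last round with $W_{t-1}\le y$. Then $r_t\chi_t=1$, $W_t\in(y,y+1]$, and $W_i>y$ for all $i\ge t$. In particular, different values of $y$ give different rounds. Suppose that $(q,s)$ were appended on round $t$. The older entries would behave exactly as in the actual run, so its position on any round $i>t$ would be at most $h_i+1$. Its balance after round $i$ would be at least $1+W_i-W_t>0$. Thus $t$ is favorable. There are therefore at least $G-R-1$ favorable rounds, and Eq. (4) follows.

Finally, for each leaf $q$ of the decision tree, with label $\sigma$, consider the patch $(q,-\sigma)$. The values of $G$ for these patches sum to $M_0-L$. If $M_0\ge L$, one of them is at least $(M_0-L)/S$, and we combine Eq. (3) with Eq. (4). If $M_0<L$, the lemma follows from Eq. (3) and $R\ge0$. ∎

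We now connect layers in series, in the manner of online boosting [23]. The *corrector* with parameter $\gamma\in(0,1]$ consists of $J=\lceil2SH\ln T\rceil$ layers with independent coins and $p=\gamma/(12S)$. The first layer receives constant predictions, and every other layer receives the output of its predecessor. The last layer supplies the prediction. Define

$$Q=27S^2H(D+1).$$

**Theorem 9** *If some decision tree with at most $S$ leaves makes $L$ mistakes, then the corrector makes at most $(1+\gamma)L+Q/\gamma$ mistakes in expectation. Its lists occupy $O(SDg^3)$ bits, whatever the value of $\gamma$.*

*Proof:* Let $m_j$ be the expected number of mistakes after $j$ layers. Given the coins of those layers, the input of the next one is fixed. Applying Lemma 8 and averaging gives

$$m_{j+1}\le m_j-\frac{1-\gamma/2}{SH}\,(m_j-\bar m),\qquad\text{where}\quad\bar m=\frac{L+13S^2H(D+1)/\gamma}{1-\gamma/2}.$$

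Since $m_0\le T$, we obtain $m_J\le\bar m+Te^{-J/(2SH)}\le\bar m+1\le(1+\gamma)L+Q/\gamma$.

There are at most $JH$ entries. Each holds a patch and a balance, and the balance is a multiple of $2^{-g}$ no larger than $T+1$. An entry thus takes $O(D)$ bits. ∎

With a tuned $\gamma$, Thm. 4 and Thm. 9 already give regret $\tilde O(k^{5/2}\sqrt{L^\star}+k^5)$ using $\tilde O(k^3)$ bits. It remains to obtain the right dependence on $k$.

## VI. Near-Optimal Regret at Every Depth

We will divide the code space into regions that are so easy that the corrector's polynomial overhead is negligible in each. We can afford this overhead in the few regions where the competitor is not constant. In the many others, we need to pay almost nothing. The following device, a variant of the loss-free predictors of Kapralov and Panigrahy [24], achieves this. Its proof is in the appendix.

**Lemma 10** *Let $\gamma\in(0,1/6]$. There is a randomized rule, called a guard, that keeps two counters and on each round follows either a default predictor or a challenger. If their predictions are fixed and make $M_0$ and $M_1$ mistakes respectively, then the expected number of mistakes of the guard is at most*

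$$\min\left\{M_0,\;(1+4\gamma)M_1+\frac{\ln(T/\gamma)}{\gamma}\right\}+\frac1T .$$

The *partition predictor* takes a guess $\Lambda\in[1,2T]$ for $L^\star$. It is described in Fig. 3.

> **input:** $k$, $T$, $\Lambda$
> **set:** $m=S^2Q$, $n=\lceil\Lambda/m\rceil$, $\gamma=\min\{1/6,\sqrt{Q/n}\}$,
> $N=2(S+m)+1$, $C'=K\ln N+2$, $\eta=\min\{1/2,\sqrt{C'/\Lambda}\}$
> **initialize:** a binary tree whose only node is the empty string
>
> Each new leaf receives a fresh corrector and two guards, all with parameter $\gamma$. Guard $s\in\Sigma$ has the constant $s$ as its default and the corrector as its challenger.
>
> **for** $t=1,\ldots,T$ **do**
> 1. Route the round to the leaf $v_t$ that is a prefix of $c_t$. Obtain the predictions of its two guards.
> 2. Draw $s$ from the weighted law of $\lambda(v_t)$, and predict as guard $s$ does. Receive $x_t$.
> 3. Apply the gain $\phi_t(s')=-\mathbf 1[\text{guard }s'\text{ erred}]$ at $v_t$. Update the corrector and guards of $v_t$.
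> 4. Split $v_t$ into $v_t0$ and $v_t1$ if each symbol has occurred at least $n$ times on rounds routed to $v_t$, provided that $|v_t|<D$ and fewer than $S+m$ splits have been made.
>
> Fig. 3. The partition predictor.

**Lemma 11** *The memory and time per round of the partition predictor are polynomial in $k$ and $g$. If $L^\star\le\Lambda$, then*

$$\mathbb E[M]\le L^\star+O\!\left(g\sqrt{k\Lambda}+SQ\right).$$

*Proof:* The tree has at most $N$ nodes, which gives the resource bounds.

Take $F$ from Thm. 4. Let $L_v$ be the number of mistakes of $\lambda_F$ on rounds routed to $v$, so that $\sum_vL_v\le L^\star$. If $v$ is not mixed, then $\lambda_F$ is constant on those rounds, and both symbols can occur $n$ times only if $L_v\ge n$. There are at most $L^\star/n\le m$ such nodes, and fewer than $S$ mixed nodes. The limit of $S+m$ thus never prevents a split.

Let $A_v$ be the number of mistakes of guard $\lambda_F(v)$ at node $v$. If $v$ is not mixed, the default of this guard agrees with $\lambda_F$. Lemma 10 then gives $\mathbb E[A_v]\le L_v+1/T$.

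If $v$ is mixed, then $|v|<D$, so the rarer symbol occurs at most $n$ times at $v$. The routing is deterministic, so the corrector at $v$ receives a fixed sequence. Apply Thm. 9 to both $\lambda_F$ and the best constant. The corrector makes at most $(1+\gamma)\min\{L_v,n\}+Q/\gamma$ expected mistakes. Now apply Lemma 10, conditionally on the corrector's coins. Since $(1+4\gamma)(1+\gamma)\le1+6\gamma$ and $\ln(T/\gamma)+1\le Q$, we get

$$\mathbb E[A_v]\le L_v+6\gamma n+3Q/\gamma\le L_v+9\sqrt{Qn}+18Q .$$

At most $T$ nodes receive a round, and $n\le\Lambda/(S^2Q)+1$. The sum $A=\sum_vA_v$ therefore satisfies

$$\mathbb E[A]\le L^\star+9\sqrt\Lambda+27SQ+1.\tag{5}$$

The labeling $v\mapsto\lambda_F(v)$ cuts the edge entering $v$ exactly when $v\in F$, so its cut is at most $K$. Since $\phi_t^2=-\phi_t$, Lemma 5 gives

$$(1-\eta)\,\mathbb E[M]\le\mathbb E[A]+C'/\eta .$$

Together with Eq. (5) and the choice of $\eta$, this yields $\mathbb E[M]\le L^\star+O(\sqrt{C'\Lambda}+C'+SQ)$. Finally, $k\le T$ implies $\ln N=O(g)$, so $C'=O(kg^2)$, which is $O(SQ)$. ∎

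The additive term $SQ$ matters only when $L^\star$ is polynomial in $k$ and $g$. In that range the doubling predictor can be tuned optimally within the memory budget.

**Theorem 12** *There is a randomized online predictor, whose memory and time per round are bounded by a fixed polynomial in $k$ and $\log T$, such that for every $\mathbf x\in\Sigma^T$,*

$$\mathbb E[M]\;\le\;L^\star+O\!\left(\sqrt{kL^\star}\,\log T+k\log^2T\right).$$

*Here $L^\star$ is the least number of mistakes on $\mathbf x$ of a compact context tree with at most $k$ contexts of arbitrary lengths. The predictor is given only $k$ and $T$.*

*Proof:* Run the partition predictor for $\Lambda=1,2,4,\ldots,2^g$. Also run the doubling predictor for $\delta=1,\frac12,\frac14,\ldots$, down to the first value that is at most $1/(SQ)$. This is a collection of $r=O(g)$ predictors, each with polynomial memory and time.

If $L^\star\ge(SQ)^2$, apply Lemma 11 with $L^\star\le\Lambda\le2L^\star$. The regret is $O(g\sqrt{kL^\star})$. Otherwise, the list contains a value of $\delta$ within a factor of two of $\min\{1,g\sqrt{k/L^\star}\}$, which we read as $1$ if $L^\star=0$. For this value, Thm. 6 gives regret $O(g\sqrt{kL^\star}+kg^2)$.

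Combine the $r$ predictors using the algorithm of Cesa-Bianchi et al. [25], which is exponential weighting with a doubling schedule. If the best of $r$ experts makes $M_{\min}$ mistakes, that algorithm makes at most $M_{\min}+O(\sqrt{M_{\min}\ln r}+\ln r)$ in expectation, without knowing $M_{\min}$. Averaging over the coins of the experts and applying Jensen's inequality completes the proof. ∎

## VII. Discussion

For prediction under the mistake count, the cost of competing with a context tree is governed by its number of contexts. Their lengths affect the regret, the memory and the running time only through powers of $\log T$. This is consistent with the impossibility result for depth $T-1$ in [10, Lemma 6], whose competitor has $T$ contexts.

The argument relies on the fact that the symbols being predicted are the same symbols that form the contexts. A recurring incompressible string can serve as a context, but it also offers many opportunities to predict, and Thm. 1 shows that these are worth at least as much. A predictor may therefore forget such strings deterministically. The proof gives no analogous statement for contexts drawn from a separate stream of side information.

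Several questions remain open. The polynomial in Thm. 12 is large: the construction above uses $\tilde O(k^{12})$ bits, and we have not optimized the exponent. Thm. 6 has nearly optimal memory and Thm. 12 has nearly optimal regret, and we do not know whether one predictor can have both at unlimited depth. We have also not treated competitors that shift over time, or the logarithmic loss. A version of Thm. 1 for the latter would bear on the question, raised in [10], of whether memory-efficient context trees can be used for compression.

## Appendix

*Proof of Lemma 2:* Put $\kappa_0=k(g+1)$, and let $p(\ell)$ be the number of distinct factors of length $\ell$ of the simple string. Only right-special factors have two extensions, so $p(\ell+1)\le p(\ell)+\kappa_0$. Hence $p(\ell)\le1+\ell\kappa_0$. The reversal $w$ has the same factor counts.

Fix $\ell\in\{1,2,4,\ldots,2^g\}$, and let $r$ be the number of complete phrases of $w$ with length in $[\ell,2\ell)$. For each of them except the first, mark its starting position and the $\ell-1$ positions before it. This marks at least $(r-1)\ell$ distinct positions.

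At most $3\ell-1$ marked positions are too close to the end of $w$ to start a factor of length $3\ell$. At any other marked position, that factor contains a complete phrase. A complete phrase has no occurrence that starts earlier, so neither does the factor. These factors are therefore distinct. Thus

$$(r-1)\ell\le p(3\ell)+3\ell-1\le3\ell(\kappa_0+1),$$

and $r\le3\kappa_0+4$. Sum over the $g+1$ values of $\ell$. ∎

*Proof of Lemma 5:* Fix the run. The prior on the final tree restricts to the prior on each earlier tree, so we may work with the final tree throughout. Let $Z_t$ be the prior expectation of $\exp(\eta\sum_{i<t}\phi_i(\lambda(v_i)))$, so that $Z_1=1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\ln(Z_{t+1}/Z_t)\le\eta\langle\phi_t(\lambda(v_t))\rangle_t+\eta^2\langle\phi_t(\lambda(v_t))^2\rangle_t .$$

The prior probability of $\mu$ is at least $\frac12N^{-K'}(1-1/N)^{N-1}\ge e^{-2}N^{-K'}$. The final value of $\ln Z$ is thus at least $\eta\sum_t\phi_t(\mu(v_t))-K'\ln N-2$. Sum over $t$ and compare the two bounds. ∎

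*Proof of Lemma 10:* Let $u$ count the past rounds on which only the challenger was right, and let $d$ count those on which only the default was right. Put $y=u-(1+4\gamma)d$, and define

$$\pi(y)=\min\left\{1,\frac{\gamma}{T}e^{\gamma y}\right\},\qquad\Phi(y)=\int_{-\infty}^y\pi(y')\,dy' .$$

The guard follows the challenger with probability $\pi(y+1)$.

When $u$ increases, the guard saves $\pi(y+1)\ge\Phi(y+1)-\Phi(y)$ expected mistakes relative to the default. When $d$ increases, it loses $\pi(y+1)$, while $\Phi$ falls by at least

$$(1+4\gamma)\,\pi(y-1-4\gamma)\ge(1+4\gamma)e^{-\gamma(2+4\gamma)}\pi(y+1)\ge\pi(y+1).$$

The last step uses $\ln(1+4\gamma)\ge4\gamma-8\gamma^2\ge2\gamma+4\gamma^2$, which holds for $\gamma\le1/6$.

The total saving is therefore at least $\Phi(y)-\Phi(0)$, evaluated at the final $y$. The lemma follows because $\Phi(0)=1/T$, $\Phi(y)\ge\max\{0,\,y-\ln(T/\gamma)/\gamma\}$, and the final $y$ is at least $M_0-(1+4\gamma)M_1$. ∎

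*Operations on the window:* A straight-line program is a grammar that generates a single string, with each rule producing a letter or concatenating two earlier rules. We use two published results.

1. A Lempel-Ziv description with $r$ phrases, possibly self-overlapping, of a string of length at most $T$ can be converted into a straight-line program of size $O(r\log T)$ in time polynomial in $r$ and $\log T$ [26].
2. Given straight-line programs for a pattern and a text, the occurrences of the pattern can be counted in time polynomial in the sizes of the programs [27].

A program for any factor is obtained by descending to its two endpoints and concatenating the rules between them.

On each round we convert the stored window into a program and prepend the new symbol. For $i>s$, the number $\nu(i)+1$ counts the occurrences of $w_{s+1}^i$ in $w_1^i$. Since $\nu$ is monotone, each successive break is found by binary search. A source for a phrase is the leftmost occurrence of the phrase without its last symbol, and is also found by binary search. We stop after at most $z+1$ phrases, so $O(zg^2)$ counting queries suffice. The fingerprint of a prefix is evaluated rule by rule on its program. All of this takes time polynomial in $k$ and $g$.

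*Numerical precision:* The sum-product recursion only adds and multiplies positive numbers, and its messages have degree linear in the number of nodes. Floating-point numbers of $O(g)$ bits therefore give each marginal to within any fixed inverse power of $T$.

In Fig. 1, an error of $1/T$ in each $f_t$ changes $Y$ by at most one per epoch, which affects only the constants. Everywhere else, the stored counters and balances are exact, and approximations enter only through the probabilities of random choices. A run makes polynomially many such choices in $T$. With $O(g)$ bits of precision, the exact and approximate choices can be coupled to agree throughout with probability at least $1-1/T$. This adds at most one expected mistake.
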